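# Accelerated Strongly Convergent Iterations for 2-generalized Hybrid Mappings and Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a shrinking projection scheme for a monotone split equilibrium problem coupled with the fixed point problem of a normally 2-generalized hybrid mapping $S$ in Hilbert spaces. We assume that a common solution exists and that a bound on the norm of the linear operator $A$ is known. The iterates converge strongly to the solution nearest to the initial point. All residuals fall below $\varepsilon$ after $O(\varepsilon^{-1})$ applications of $A$ and $A^*$ and $O(\varepsilon^{-2})$ evaluations of $S$ and of the resolvents. The constants depend on the initial distance and on the hybrid coefficients, neither of which the scheme uses. For deterministic methods in $\ell^2$ with a fixed resolvent parameter, each of these orders is optimal, even if all other evaluations are free. If $S$ is only continuous and quasi-nonexpansive with $I-S$ demiclosed at zero, such methods need order $\varepsilon^{-2}$ applications of $A$ and $A^*$ in the worst case.

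2020 *Mathematics Subject Classification*. 47J25, 47H09, 65Y20.

*Keywords.* Split equilibrium problem; 2-generalized hybrid mapping; strong convergence; acceleration; oracle complexity.

## 1. Introduction

For $i=1,2$, let $C_i$ be a nonempty closed convex subset of a real Hilbert space $H_i$, let $F_i:C_i\times C_i\to\mathbb R$, and put
$$EP(F_i)=\{x\in C_i: F_i(x,y)\ge0\ \ \forall y\in C_i\}.$$
Given a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* asks for a point of
$$\Omega=\{x\in EP(F_1): Ax\in EP(F_2)\}.$$
It contains the split feasibility problem [3]; see also [10]. We look for a solution that also lies in the fixed point set $F(S)$ of a mapping $S:C_1\to C_1$, that is, for a point of $\Theta=F(S)\cap\Omega$.

The mapping $S$ is called:

(1) *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C_1$;

(2) *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in C_1$ and $p\in F(S)$;

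(3) *normally 2-generalized hybrid* [12] if there are real numbers $a_i,b_i$ with $a_0+a_1+a_2=1$ and $b_0+b_1+b_2\le1$ such that
$$\sum_{i=0}^2a_i\|S^ix-Sy\|^2\le\sum_{i=0}^2b_i\|S^ix-y\|^2\qquad\forall x,y\in C_1;\tag{1}$$

(4) *2-generalized hybrid* [17] if this holds with $b_0+b_1+b_2=1$.

Nonexpansive, nonspreading, hybrid and generalized hybrid mappings are 2-generalized hybrid. Taking $x\in F(S)$ in (1) shows that a mapping satisfying (1) is quasi-nonexpansive as soon as it has a fixed point. Such a mapping may be discontinuous, and $I-S$ need not be monotone (Example 4.1).

Strong convergence for 2-generalized hybrid mappings was studied in [9]. Zhao, Liang and Liu [24, Theorem 3.2] treated the present problem by the shrinking projection method of [22]. Their scheme, in which $T_r^F$ denotes the resolvent of $F$, is
$$\begin{cases}
u_n=T^{F_1}_{r_n}[I-\gamma A^*(I-T^{F_2}_{r_n})A]x_n,\\
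v_n=(1-\beta_n)u_n+\frac{\beta_n}{n}\sum_{k<n}S^ku_n,\qquad y_n=(1-\alpha_n)u_n+\frac{\alpha_n}{n}\sum_{k<n}S^kv_n,\\
D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=P_{D_{n+1}}x_0 .
\end{cases}\tag{2}$$
They proved strong convergence to some point of $\Theta$ when $\Theta\ne\emptyset$ and the parameters stay in suitable ranges. No rate is given.

Later strong convergence theorems enlarge the class of mappings (Kondo [11]) or the range of the parameters (Sulaver [21]). Rates for Halpern-type methods under Hölder error bounds appear in [1]. For a single nonexpansive mapping, Halpern's iteration has residual $O(1/n)$ [8, 16]. Theorem 3.4(2) below shows that this rate does not carry over to the separate residuals of a common solution problem.

To measure accuracy, fix $r>0$ and a positive number $\Lambda\ge\|A\|$. Write $T_i=T_r^{F_i}$ and set
$$\operatorname{res}(y)=\max\{\|y-Sy\|,\ \|y-T_1y\|,\ \Lambda^{-1}\|Ay-T_2Ay\|\},\qquad y\in C_1 .$$
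This quantity vanishes exactly on $\Theta$. We give a scheme that converges strongly to $P_\Theta x_0$ under the assumptions on the data made in [24], with $S$ allowed to be normally 2-generalized hybrid. No continuity of $S$, compactness or error bound is assumed. The worst-case orders of the numbers of evaluations needed for $\operatorname{res}\le\varepsilon$ are as follows.

| | $A$, $A^*$ | $S$ | $T_1$, $T_2$ |
|---|---|---|---|
| Scheme (2) as written, with $r_n\equiv r$: at least | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| Scheme (5) of this paper: at most | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Any deterministic method in $\ell^2$ with fixed $r$: at least | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Convergence theorems for split fixed point problems are commonly stated for quasi-nonexpansive mappings with a demiclosedness property [4, 18]. We show that, in the same model, the order $\varepsilon^{-1}$ is unattainable for that class. Thus inequality (1) permits an acceleration that those hypotheses do not.

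The closest earlier work in technique is the *sliding* approach of Lan [13], Lan, Lee and Zhou [14], and Lan and Ouyang [15]. It separates the evaluation counts of the different parts of a convex program or a monotone variational inequality. Our inner procedure takes its two-loop structure from that work, with a primal–dual step as in [5]. Those analyses rest on convexity or monotonicity, which $I-S$ lacks. We replace it by the reciprocity inequality (14) and a correction step. The correction is a truncated projection onto a sum of earlier cuts; such sums are known as surrogate constraints [23].

## 2. Preliminaries and lemmas

The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$. It satisfies
$$\|y-P_Dx\|^2\le\|y-x\|^2-\|P_Dx-x\|^2\qquad\forall y\in D.\tag{3}$$
The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

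**Assumption 2.1 ([2]).** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(1) $F(x,x)=0$;

(2) $F(x,y)+F(y,x)\le0$;

(3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2 ([6]).** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $F$ satisfy Assumption 2.1, and let $r>0$. For each $x\in H$ there is a unique $u=T_r^Fx\in C$ with*
$$F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.$$
*The mapping $T_r^F$ is nonexpansive. Its fixed point set is $EP(F)$, which is closed and convex.*

**Lemma 2.3 ([7]).** *A quasi-nonexpansive self-mapping of a closed convex subset of a Hilbert space has a closed convex fixed point set.*

We now describe the scheme. On the Hilbert space $X=H_1\times H_2$, define
$$Jx=(x,\Lambda^{-1}Ax),\qquad B(x,x')=\tfrac1{\sqrt2}(\Lambda^{-1}Ax-x').$$
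Then $BJ=0$, $\|B\|\le1$ and $\|x\|\le\|Jx\|\le\sqrt2\|x\|$. Put
$$V_1(x,x')=(T_1x,x'),\qquad V_2(x,x')=(Sx,x'),\qquad V_3(x,x')=(x,\Lambda^{-1}T_2(\Lambda x')),$$
where $V_2$ has domain $C_1\times H_2$. Since $T_1$ takes values in $C_1$, the mappings
$$U_1=V_1,\qquad U_2=V_2V_1,\qquad U_3=V_2^2V_1,\qquad U_4=V_3$$
are defined on all of $X$.

**The procedure $\mathcal P(x,N)$.** Let $x\in H_1$ and let $N\ge1$ be an integer. Put $M=N^2$ and $I_j=\{(j-1)N+1,\dots,jN\}$. Start from $v_0=m_0=Jx$ and $s_0=0\in H_2$. For $j=1,\dots,N$, compute
$$\begin{cases}
q_j=m_{j-1}-B^*(s_{j-1}+Bm_{j-1}),\\[2pt]
w_k=\dfrac{Nv_{k-1}+q_j}{N+1},\qquad v_k=w_k+\dfrac1{10}\displaystyle\sum_{\mu=0}^4g_k^\mu\qquad(k\in I_j\text{ in increasing order}),\\[2pt]
m_j=\dfrac1N\displaystyle\sum_{k\in I_j}w_k,\qquad s_j=s_{j-1}+Bm_j .
\end{cases}\tag{4}$$
Here $g_k^\mu=U_\mu w_k-w_k$ for $1\le\mu\le4$. To define the correction $g_k^0$, put
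$$G_l^\mu=\sum_{i=1}^lg_i^\mu,\qquad \eta_k=\max_{1\le\mu\le4,\ 0\le l\le k}\ \sum_{i=1}^l\langle g_i^\mu,w_i-w_k\rangle\ \ge0 .$$
If $\eta_k=0$, set $t_k=0$ and $g_k^0=0$. Otherwise take a maximizing pair $(\mu,l)$ and set
$$g_k^0=t_kG_l^\mu,\qquad t_k=\min\{1/M,\ \eta_k/\|G_l^\mu\|^2\}.$$
With $w_k^{(1)}$ denoting the $H_1$-component of $w_k$, the procedure returns
$$\bar w=\frac1M\sum_{k=1}^Mw_k,\qquad \bar v=\frac1N\sum_{j=1}^Nv_{jN},\qquad y=\frac1M\sum_{k=1}^MT_1w_k^{(1)}\in C_1 .$$

**The iterative scheme.** Given $x_0\in H_1$, let $x_1=x_0$ and $D_1=H_1$. For $n\ge1$, set
$$\begin{cases}
(\bar w_n,\bar v_n,y_n)=\mathcal P(x_n,2^n),\\
D_{n+1}=\{x\in D_n:\|\bar w_n-Jx\|^2+\|\bar v_n-Jx\|^2\le2\|Jx_n-Jx\|^2\},\\
x_{n+1}=P_{D_{n+1}}x_0 .
\end{cases}\tag{5}$$

## 3. The main results

We use the following assumptions.

(A1) $C_1\subset H_1$ and $C_2\subset H_2$ are nonempty, closed and convex.

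(A2) $A:H_1\to H_2$ is bounded and linear, $\Lambda>0$ and $\|A\|\le\Lambda$.

(A3) $S:C_1\to C_1$ is normally 2-generalized hybrid. With the coefficients of (1), we put $\kappa=\max_i\{1,|a_i|,|b_i|\}$.

(A4) $F_1$ and $F_2$ satisfy Assumption 2.1, and $T_i=T_r^{F_i}$ with $r>0$.

(A5) $\Theta\ne\emptyset$.

By Lemmas 2.2 and 2.3, $\Theta$ is closed and convex. The letter $c$ denotes positive absolute constants, which may change from line to line. The constants implied by $O(\cdot)$ in this section are also absolute.

**Lemma 3.1.** *Assume (A1)–(A5). Let $z\in J(\Theta)$, $w\in X$ and $g^\nu=U_\nu w-w$. Then*
$$\|g^\nu\|^2\le2\langle g^\nu,z-w\rangle\qquad(1\le\nu\le4).\tag{6}$$
*For each $V\in\{V_1,V_2,V_3\}$ there are numbers $\lambda_1,\dots,\lambda_4\in[-2\kappa,2\kappa]$, independent of $w$ and $z$, such that*
$$\|w-Vy\|^2-\|w-y\|^2\le2\sum_{\nu=1}^4\lambda_\nu\langle g^\nu,z-y\rangle+4\kappa\Delta+6\kappa\sqrt\Delta\,\|Vy-y\|\tag{7}$$
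*whenever $y$ is in the domain of $V$ and $\Delta\ge\sum_{\nu=1}^4\langle g^\nu,z-w\rangle$.*

*Proof.* None of $V_1,V_2,V_3$ increases the distance to $z$. Hence $\|U_\nu w-z\|\le\|w-z\|$, which is (6).

Put $\psi_\nu(y)=\|U_\nu w-y\|^2-\|w-y\|^2$. We claim that
$$\|w-Vy\|^2-\|w-y\|^2\le\sum_{\nu=1}^4\big(b'_\nu\psi_\nu(y)-a'_\nu\psi_\nu(Vy)\big)\tag{8}$$
with coefficients of modulus at most $\kappa$.

For $V_1$, take $a'_1=1$ and all other coefficients zero; then (8) says that $V_1$ is nonexpansive. For $V_3$, take $a'_4=1$ instead. For $V_2$, apply (1) to the pair $T_1w^{(1)}$, $y^{(1)}$. Its left side equals
$$\|w^{(1)}-Sy^{(1)}\|^2+\sum_{i=0}^2a_i\psi_{i+1}(V_2y),$$
and its right side is at most
$$\|w^{(1)}-y^{(1)}\|^2+\sum_{i=0}^2b_i\psi_{i+1}(y).$$
The second components cancel on the left of (8), so the claim follows.

Now
$$\psi_\nu(Vy)=\psi_\nu(y)-2\langle g^\nu,Vy-y\rangle,\qquad \psi_\nu(y)=\psi_\nu(z)+2\langle g^\nu,z-y\rangle .$$
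By (6), $|\psi_\nu(z)|\le2\langle g^\nu,z-w\rangle$ and $\sum_\nu\|g^\nu\|\le3\sqrt\Delta$. Substituting in (8) gives (7) with $\lambda_\nu=b'_\nu-a'_\nu$. □

The next lemma contains the acceleration.

**Lemma 3.2.** *Assume (A1)–(A5). Then $\mathcal P(x,N)$ is well defined. For every $z\in J(\Theta)$, with $R=\|Jx-z\|$, its output satisfies:*

(1) $\|\bar w-z\|^2+\|\bar v-z\|^2\le2R^2$;

(2) $\|Jy-\bar w\|\le cR/N$;

(3) $\operatorname{res}(u)\le c\,(\kappa R/N+\|Ju-\bar w\|)$ *for every $u\in C_1$.*

*Proof.* The argument has five steps.

**Step (I): An energy inequality.** For $1\le\mu\le4$ and $l\le k$,
$$\langle G_l^\mu,z-w_k\rangle=\sum_{i\le l}\langle g_i^\mu,w_i-w_k\rangle+\sum_{i\le l}\langle g_i^\mu,z-w_i\rangle ,\tag{9}$$
and the last sum is nonnegative by (6). If $\eta_k>0$, the maximizing vector $G_l^\mu$ is therefore nonzero, so $t_k$ is defined. In all cases
$$\langle g_k^0,z-w_k\rangle\ge t_k\eta_k\ge\|g_k^0\|^2 .$$

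Put $\Delta_k=\sum_{\mu=0}^4\langle g_k^\mu,z-w_k\rangle$. All five terms are nonnegative, and $\sum_{\mu=0}^4\|g_k^\mu\|^2\le2\Delta_k$. Hence
$$\|v_k-z\|^2\le\|w_k-z\|^2-\tfrac15\Delta_k+\tfrac{10}{100}\Delta_k=\|w_k-z\|^2-\tfrac1{10}\Delta_k .$$
For $k\in I_j$ we have $w_k-v_{k-1}=(q_j-w_k)/N$, and so
$$\|w_k-z\|^2\le\|v_{k-1}-z\|^2+\tfrac2N\langle q_j-w_k,w_k-z\rangle .$$
The inner product is a concave function of $w_k$. Summing over $I_j$ therefore gives
$$\|v_{jN}-z\|^2+\frac1{10}\sum_{k\in I_j}\Delta_k\le\|v_{(j-1)N}-z\|^2+2\langle q_j-m_j,m_j-z\rangle .$$

Let $Q=I-B^*B$, so that $0\le Q\le I$, and write $|w|_Q^2=\langle Qw,w\rangle$. By (4),
$$q_j-m_j=Q(m_{j-1}-m_j)-B^*s_j .\tag{10}$$
Since $Bz=0$ and $Bm_j=s_j-s_{j-1}$, it follows that
$$2\langle q_j-m_j,m_j-z\rangle\le|m_{j-1}-z|_Q^2-|m_j-z|_Q^2+\|s_{j-1}\|^2-\|s_j\|^2-\|Bm_j\|^2 .$$
We add these estimates over the first $j$ blocks and use $|m_j-z|_Q^2+\|Bm_j\|^2=\|m_j-z\|^2$. The result is
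$$\|v_{jN}-z\|^2+\|m_j-z\|^2+\|s_j\|^2+\frac1{10}\sum_{k\le jN}\Delta_k\le2R^2\qquad(0\le j\le N).\tag{11}$$
Averaging over $j=1,\dots,N$ and using convexity proves assertion (1).

**Step (II): Earlier cuts at later points.** By (11) and the Cauchy–Schwarz inequality,
$$\sum_{k\le M}\Delta_k\le20R^2,\qquad \sum_{k\le M}\sqrt{\Delta_k}\le5NR,\qquad \|G_l^\mu\|\le7NR .$$
Also, $q_j-z=Q(m_{j-1}-z)-B^*s_{j-1}$ has norm at most $2R$. Since $w_k$ is a convex combination of $v_{k-1}$ and $q_j$, induction gives $\|v_k-z\|\le\|w_k-z\|\le2R$.

We have $\|y-\bar w^{(1)}\|=\|G_M^1\|/M\le7R/N$. Moreover $B\bar w=s_N/N$, so $\|J\bar w^{(1)}-\bar w\|=\sqrt2\|B\bar w\|\le2R/N$. This proves assertion (2).

From $t_k\eta_k\le\Delta_k$ and the definition of $t_k$ we get $\eta_k\le M\Delta_k+7NR\sqrt{\Delta_k}$. Put $\xi_k=\eta_k+20R^2$. Then (9) yields
$$\langle G_l^\mu,z-w_k\rangle\le\xi_k\quad(1\le\mu\le4,\ l\le k),\qquad\sum_{k\le M}\xi_k\le cMR^2 .\tag{12}$$

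**Step (III): The sums $\Phi^\mu(l)=\sum_{k\le l}\langle G_k^\mu,z-w_k\rangle$ satisfy $|\Phi^\mu(l)|\le cMR^2$ for $1\le\mu\le4$ and $l\le M$.**

The upper bound follows from (12). For the lower bound, put $\sigma_0=0$ and $\sigma_j=s_1+\dots+s_j$, so that $\|\sigma_j\|\le\sqrt2NR$. For $k\in I_j$,
$$\sum_{i\le k}(v_i-w_i)=v_k-v_0-\sum_{j'<j}(q_{j'}-m_{j'})-\frac1N\sum_{i\in I_j,\ i\le k}(q_j-w_i).$$
By (10), the sum over $j'$ equals $Q(m_0-m_{j-1})-B^*\sigma_{j-1}$. Consequently
$$\sum_{\mu=1}^4G_k^\mu+\sum_{i\le k}g_i^0=10B^*\sigma_{j-1}+O(R)\qquad(k\in I_j).\tag{13}$$

The vector $\sum_{i\le k}g_i^0$ is a nonnegative combination of vectors $G_l^\mu$ with $l\le k$. Its total weight is at most $1$, because $t_i\le1/M$. Pairing (13) with $z-w_k$ and using (12), we obtain
$$\sum_{\mu=1}^4\langle G_k^\mu,z-w_k\rangle\ge-\xi_k-10\langle\sigma_{j-1},Bw_k\rangle-cR^2\qquad(k\in I_j).$$

We sum this over $k\le l$. If $I_1,\dots,I_{j_0}$ are the complete blocks in that range, summation by parts gives
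$$\sum_{j\le j_0}\sum_{k\in I_j}\langle\sigma_{j-1},Bw_k\rangle=N\sum_{j\le j_0}\langle\sigma_{j-1},s_j-s_{j-1}\rangle=N\Big(\langle\sigma_{j_0},s_{j_0}\rangle-\sum_{j\le j_0}\|s_j\|^2\Big)\le2MR^2 .$$
Fewer than $N$ indices remain. Each contributes $O(NR^2)$, since $\|Bw_k\|=\|B(w_k-z)\|\le2R$. Thus $\sum_{\mu=1}^4\Phi^\mu(l)\ge-cMR^2$. As each of the four terms is at most $cMR^2$, the claim follows.

**Step (IV): $|\langle G_M^\mu,z-\bar w\rangle|\le c\kappa R^2$ for $1\le\mu\le4$.**

Fix $\mu$, $i$ and $k$. The point $U_\mu w_i$ is reached from $w_i$ by at most three applications of $V_1,V_2,V_3$. Every point of this chain lies within $\sqrt{2\Delta_i}$ of $w_i$. Apply (7) to each link of the chain, with $w=w_k$ and $\Delta=\Delta_k$, and add. The left sides sum to
$$\|w_k-U_\mu w_i\|^2-\|w_k-w_i\|^2\ge2\langle g_i^\mu,z-w_k\rangle-2\Delta_i .$$
In the inner products on the right, replacing the chain points by $w_i$ costs $O(\kappa\sqrt{\Delta_i\Delta_k})$. The last term of (7) is of the same order. We obtain the *reciprocity inequality*
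$$\langle g_i^\mu,z-w_k\rangle\le\sum_{\nu=1}^4\lambda_{\mu\nu}\langle g_k^\nu,z-w_i\rangle+c\kappa(\Delta_i+\Delta_k),\tag{14}$$
where the numbers $\lambda_{\mu\nu}\in[-6\kappa,6\kappa]$ do not depend on $i$ or $k$.

Sum (14) over $k\le i\le l$. Because Step (III) is two-sided, the signs of the $\lambda_{\mu\nu}$ do not matter, and
$$\sum_{k\le i\le l}\langle g_i^\mu,z-w_k\rangle\le\sum_{\nu=1}^4\lambda_{\mu\nu}\Phi^\nu(l)+c\kappa MR^2\le c\kappa MR^2 .$$
The same summand, taken over $i\le k\le l$, sums to $\Phi^\mu(l)$. Taken over $i\le l<k\le M$, it sums to at most $cMR^2$ by (12). These three ranges cover all pairs with $i\le l$ and $k\le M$. Only the diagonal terms are counted twice, and they are nonnegative. Dividing by $M$, we find
$$\langle G_l^\mu,z-\bar w\rangle\le c\kappa R^2\qquad(1\le\mu\le4,\ l\le M).\tag{15}$$

Now pair (13), for $k=M$, with $z-\bar w$. The right side gives $O(R^2)$, because $B\bar w=s_N/N$. The corrections contribute at most $c\kappa R^2$ by (15), since their total weight is at most $1$. Hence
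$$\sum_{\mu=1}^4\langle G_M^\mu,z-\bar w\rangle\ge-c\kappa R^2 .$$
Together with (15), this proves the claim.

**Step (V): The residual.** Let $u\in C_1$ and $V\in\{V_1,V_2,V_3\}$. Put
$$h=VJu-Ju,\qquad\delta=\|Ju-\bar w\|,\qquad\tau=\kappa R/N .$$
Apply (7) with $w=w_k$, $\Delta=\Delta_k$ and the test point $Ju$, and average over $k$. The left side of (7) is affine in $w$, so Step (II) gives
$$\|h\|^2+2\langle h,Ju-\bar w\rangle\le\frac2M\sum_{\nu=1}^4\lambda_\nu\langle G_M^\nu,z-Ju\rangle+c\tau^2+c\tau\|h\| .$$
By Steps (II) and (IV), $|\langle G_M^\nu,z-Ju\rangle|\le c\kappa R^2+7NR\delta$. Therefore
$$\|h\|^2\le c(\tau+\delta)\|h\|+c(\tau+\delta)^2,$$
and so $\|h\|\le c(\tau+\delta)$. The three choices of $V$ give the three terms of $\operatorname{res}(u)$. This proves assertion (3). □

**Theorem 3.3.** *Assume (A1)–(A5). Let $x_0\in H_1$, $p=P_\Theta x_0$ and $d=\|x_0-p\|$. Then scheme (5) is well defined, and:*

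(1) *$\{x_n\}$ and $\{y_n\}$ converge strongly to $p$.*

(2) *For an absolute constant $c$ and all $n\ge1$,*
$$\operatorname{res}(y_n)\le c\,\kappa\,2^{-n}\|x_n-p\|\le c\,\kappa\,d\,2^{-n}.$$
*In particular, $\operatorname{res}(y_n)=o(2^{-n})$.*

(3) *The first $n$ iterations use at most $2^{n+2}$ applications of each of $A$ and $A^*$, and at most $3\cdot4^n$ evaluations of each of $S$, $T_1$ and $T_2$.*

*Consequently, for $0<\varepsilon\le d$, a point $y_n$ with $\operatorname{res}(y_n)\le\varepsilon$ is obtained with $O(\kappa d/\varepsilon)$ applications of $A,A^*$ and $O(\kappa^2d^2/\varepsilon^2)$ evaluations of $S,T_1,T_2$.*

*Proof.* **Step (I): $D_n$ is closed and convex, and $\Theta\subset D_n$.** The inequality defining $D_{n+1}$ is equivalent to
$$\|\bar w_n\|^2+\|\bar v_n\|^2-2\|Jx_n\|^2\le2\langle J^*(\bar w_n+\bar v_n-2Jx_n),x\rangle .\tag{16}$$
This is affine in $x$, and it holds on $\Theta$ by Lemma 3.2(1). The claim follows by induction. By (3), $\|x_n-x_0\|\le d$ and $\|x_n-p\|\le d$.

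**Step (II): The sequences converge.** For $m>n$ we have $x_m\in D_n$, so (3) gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2 .$$
Thus $\|x_n-x_0\|$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit. Since $x_{n+1}\in D_{n+1}$,
$$\|\bar w_n-Jx_{n+1}\|\le2\|x_n-x_{n+1}\|\to0,$$
so $\bar w_n\to Jx^*$.

Apply Lemma 3.2 with $z=Jp$, for which $R\le\sqrt2\|x_n-p\|\le\sqrt2d$. Its assertion (2) gives $y_n\to x^*$. In particular, $x^*\in C_1$.

**Step (III): $x^*=p$.** Lemma 3.2(3) with $u=x^*$ gives
$$\operatorname{res}(x^*)\le c(\kappa d2^{-n}+\|Jx^*-\bar w_n\|)\to0 .$$
Hence $x^*\in\Theta$. Since $\|x^*-x_0\|\le d$, we conclude that $x^*=p$.

**Step (IV): Rate and cost.** Assertion (2) follows from Lemma 3.2(2) and Lemma 3.2(3) with $u=y_n$.

Let $N=2^n$. Iteration $n$ applies $A$ to form $Jx_n$ and $Bm_1,\dots,Bm_N$; note that $Bm_0=0$. It applies $A^*$ to form $q_1,\dots,q_N$ and (16). Each of its $N^2$ inner steps evaluates $T_1$ and $T_2$ once and $S$ twice. Summing over the iterations proves assertion (3). □

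We turn to lower bounds. Take $H_1=H_2=C_1=\ell^2$, $x_0=0$ and $\Lambda=1$, and fix $r>0$. Consider problems satisfying (A1), (A2), (A4), (A5) and $\operatorname{dist}(0,\Theta)\le1$. We use two classes of them:

- $\mathcal N$, in which $S$ is nonexpansive, so that (A3) holds with $\kappa=1$;
- $\mathcal Q$, in which $S$ is continuous and quasi-nonexpansive and $I-S$ is demiclosed at zero.

A *deterministic method* for a class learns about a problem only by evaluating $A,A^*,S,T_1,T_2$. It chooses each query point as an arbitrary function of the earlier answers. On every problem in the class it stops after finitely many evaluations and returns finitely many points.

The proof below uses the resisting oracle technique. Part (1) is essentially Nemirovsky's bound for linear equations [19]. Part (2) adapts the shift construction familiar from lower bounds for fixed point iterations [20].

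**Theorem 3.4.** *Let $N\ge1$. In each statement below, the evaluations that are not mentioned are unrestricted.*

(1) *If a deterministic method for $\mathcal N$ always uses at most $N$ applications of $A$ and $A^*$ in total, then on some problem in $\mathcal N$ all returned points have $\operatorname{res}\ge1/(2N+4)$.*

(2) *Fix one of $S,T_1,T_2$. If a deterministic method for $\mathcal N$ always evaluates it at most $N$ times, then on some problem in $\mathcal N$ all returned points have $\operatorname{res}\ge1/(12\sqrt{N+2})$.*

(3) *If a deterministic method for $\mathcal Q$ always uses at most $N$ applications of $A$ and $A^*$ in total, then on some problem in $\mathcal Q$ all returned points have $\operatorname{res}\ge1/(8\sqrt{N+1})$.*

*Proof.* We build the problem while the method runs. A unit vector is *fresh* if it is orthogonal to all vectors chosen so far and to all points queried or returned so far.

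For (1) and (2), fix orthonormal vectors $e_0,e_1$. When the $j$-th counted query is posed, choose a fresh $e_{j+1}$. After the method stops, choose all remaining $e_l$ fresh. Then the $j$-th counted query is orthogonal to $e_l$ for $l>j$, and the returned points are orthogonal to $e_l$ for $l\ge N+2$.

In both constructions, the $j$-th counted answer depends only on the query and on $e_0,\dots,e_{j+1}$, and the uncounted mappings are fixed in advance. Hence the run is the actual run of the method on the final problem.

(1) Put $K=N+2$ and
$$Ax=\frac12\Big(x-\sum_{l=1}^{K-1}\langle x,e_l\rangle e_{l+1}\Big),\qquad b=\frac{e_1}{2\sqrt K},\qquad p=\frac1{\sqrt K}\sum_{l=1}^Ke_l .$$
Take $S=I$, $F_1=0$, $C_2=\{b\}$ and $F_2=0$. Then $\|A\|\le1$, $Ap=b$, $\|p\|=1$ and $A^*p=e_K/(2\sqrt K)$. A returned point $y$ is orthogonal to $e_K$, so
$$\operatorname{res}(y)=\|Ay-b\|\ge|\langle Ay-b,p\rangle|=\frac1{2K}.$$

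(2) Put $\omega=(N+2)^{-1/2}$, $\rho=\sqrt{1-\omega^2}$ and $p=\omega\sum_{l\ge1}\rho^{l-1}e_l$, so that $\|p\|=1$. Define
$$Wx=\omega e_1+\rho\sum_{l\ge1}\langle x,e_l\rangle e_{l+1}+\frac\omega2\min\{\|x-p\|,\rho^{N+1}\}\,e_0 .$$
This mapping has Lipschitz constant at most $(\rho^2+\omega^2/4)^{1/2}<1$, and $Wp=p$. Every counted query and every returned point $x$ satisfies $\|x-p\|\ge\rho^{N+1}$. At these points,
$$\langle Wx,e_0\rangle=\zeta:=\tfrac12\omega\rho^{N+1}\ge\omega/4,$$
because $\rho^{2N+2}\ge\exp(-1)$. Take $A=I$.

If $S$ is counted, let $S=W$, $F_1=0$, $C_2=e_0^\perp$ and $F_2=0$.

If $T_i$ is counted, let $S=P_{e_0^\perp}$ and $C_2=\ell^2$, and let the other bifunction be zero. The mapping $T=(I+W)/2$ is bijective with a Lipschitz inverse. The mapping $E=T^{-1}-I$ is monotone, since
$$4\langle ETx-ETx',Tx-Tx'\rangle=\|x-x'\|^2-\|Wx-Wx'\|^2\ge0 .$$
Thus $F_i(x,y)=r^{-1}\langle Ex,y-x\rangle$ satisfies Assumption 2.1, and its resolvent is $T_i=T$.

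In each case $\Theta=\{p\}$. For a returned point $y$ with $t=\langle y,e_0\rangle$,
$$\operatorname{res}(y)\ge\max\{|t|,\ |t-\zeta|/2\}\ge\zeta/3\ge\omega/12 .$$

(3) We may assume that the method evaluates $S$ at each point it returns. Take $F_1=0$, $C_2=\{0\}$, $F_2=0$ and $\delta=1/(2\sqrt{N+1})$. We construct
$$Sx=x+\sum_{(e,\theta,\chi)}\chi(x)\,(\theta-\langle x,e\rangle)_+\,e,\qquad Ax=A^*x=\sum_i\langle x,n_i\rangle n_i$$
by appending terms, and we answer each query with the terms present at that time. In each new triple, $e$ is fresh and $\chi(x)=\min\{1,\operatorname{dist}(x,Z)/\varrho\}$. Here $\varrho>0$, and $Z$ is the finite set of points at which a value of $S$ has already been given. If $Z=\emptyset$, we take $\chi\equiv1$.

*The construction.* The queries to $A$ and $A^*$ divide the run into at most $N+1$ phases.

- At the start of phase $i$, append a triple $(f_i,\delta,\chi_i)$. Its radius $\varrho$ is specified below.
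- When the $j$-th distinct query $q$ to $S$ is posed, append a triple with $\theta=2^{-j}$ and $\varrho=1$ before answering. This ensures $Sq\ne q$.
- When phase $i$ ends, by a query to $A$ or $A^*$ or by stopping, choose a fresh $f_i'$ and append $n_i=(f_i-f_i')/\sqrt2$ before answering.

Later terms do not change earlier answers.

*The problem belongs to $\mathcal Q$.* We verify this for every stage of the construction, and also for the limit of an infinite run. Since $\sum\theta^2<\infty$, the mapping $x\mapsto\sum(\theta-\langle x,e\rangle)_+e$ is well defined and nonexpansive. As the functions $\chi$ are continuous with values in $[0,1]$, dominated convergence shows that $S$ is continuous.

Let $Y$ be the set of points $x$ with $\langle x,e\rangle\ge\theta$ for all triples. Comparing coordinates gives $Y\subset F(S)$ and $\|Sx-z\|\le\|x-z\|$ for $z\in Y$.

Suppose that $x_k\rightharpoonup x\notin Y$ and $x_k-Sx_k\to0$. Then $\chi(x_k)\to0$ for some triple. A subsequence therefore converges strongly to a point $q$ at which $S$ was queried. Continuity gives $Sq=q$, which is false. Hence $F(S)=Y$ and $I-S$ is demiclosed at zero.

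Finally, $p=\sum\theta e+\delta\sum_if_i'$ lies in $Y\cap\ker A=\Theta$, and
$$\|p\|^2\le2(N+1)\delta^2+\tfrac13<1 .$$
Thus the problem is in $\mathcal Q$. In particular, the method must stop.

*The residual.* Let $\varphi_i$ be the function $\max\{\|x-Sx\|,\|Ax\|\}$ formed with the terms appended before phase $i$. It is continuous, and $\varphi_i\le\varphi_{i+1}\le\operatorname{res}$ by orthogonality. We show by induction that $\varphi_i>\delta/4$ at all points where $S$ was queried before phase $i$. For $i=1$ there is nothing to prove.

Given the claim for $i$, choose the radius in $\chi_i$ so small that $\varphi_i>\delta/4$ wherever $\chi_i<1$. Let $q$ be a query to $S$ in phase $i$.

- If $\chi_i(q)<1$, then $\varphi_{i+1}(q)\ge\varphi_i(q)>\delta/4$.
- If $\chi_i(q)=1$ and $\langle q,f_i\rangle\le\delta/2$, then $\|q-Sq\|\ge\delta/2$.
- If $\langle q,f_i\rangle>\delta/2$, then $\langle q,n_i\rangle>\delta/(2\sqrt2)$, because $f_i'\perp q$.

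In all cases $\varphi_{i+1}(q)>\delta/4$, which completes the induction. Every returned point was queried, so its residual exceeds $\delta/4$. □

**Remark 3.5.** With $r_n\equiv r$, scheme (2) evaluates $T_1$ once per iteration. By Theorem 3.4(2), it needs at least order $\varepsilon^{-2}$ iterations in the worst case. As written, these involve order $\varepsilon^{-2}$ applications of $A$ and order $\varepsilon^{-4}$ evaluations of $S$. The same lower bound for $A$ holds for every deterministic scheme that applies $A$ each time it evaluates $T_2$.

**Remark 3.6.** The optimality above concerns numbers of evaluations as functions of $\varepsilon$. We do not claim that the dependence on $\kappa$, the storage, or the remaining arithmetic is optimal. The procedure $\mathcal P(x,N)$ stores $O(N^2)$ vectors and computes inner products with them to find $\eta_k$.

## 4. Numerical Example

The following example is small enough to be checked by hand. It also shows that Theorem 3.3 covers mappings outside the scope of monotone operator methods.

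**Example 4.1.** Let $H_1=H_2=C_1=C_2=\mathbb R$, $A=I$ and $\Lambda=r=1$. Put $F_1=0$ and $F_2(x,y)=x(y-x)$, so that $T_1x=x$ and $T_2x=x/2$. Define
$$Sx=\begin{cases}0,&|x|\le1,\\ \operatorname{sign}x,&|x|>1.\end{cases}$$
Since $S^2=0$ and $|Sy|\le|y|$, inequality (1) holds with $a_2=b_2=1$ and all other coefficients zero. Here $\Theta=\{0\}$.

The function $x-Sx$ equals $1$ at $x=1$ and tends to $0$ as $x\downarrow1$. Thus $S$ is discontinuous, and $I-S$ is neither monotone nor demiclosed at zero.

For $x_0=2$, the first iteration of (5) has $N=2$. Table 1 lists its inner steps to three decimals. The corrections $g_k^0$ vanish in these steps.

Table 1: The procedure $\mathcal P(2,2)$.

| $k$ | $q_j$ | $w_k$ | $v_k$ |
|---|---|---|---|
| 1 | (2.000, 2.000) | (2.000, 2.000) | (1.700, 1.900) |
| 2 | (2.000, 2.000) | (1.800, 1.933) | (1.540, 1.837) |
| 3 | (1.967, 1.900) | (1.682, 1.858) | (1.446, 1.765) |
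| 4 | (1.967, 1.900) | (1.619, 1.810) | (1.396, 1.719) |

This gives $\bar w_1\approx(1.775,1.900)$, $\bar v_1\approx(1.468,1.778)$, $y_1\approx1.775$ and $x_2\approx1.818$. By Theorem 3.3, $x_n\to0$. Since $\operatorname{res}(y)\ge|y|/2$ in this example, the theorem also gives $|y_n|=o(2^{-n})$.
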